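\documentclass[a4paper,10pt,reqno,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\Surv}{{\mathcal S}}

\begin{document}

\title[Global rerouting under repeated failures]{Global Rerouting under Repeated Failures:\\
  Universality and the Limits of Finite Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We study directed networks whose arcs fail and are repaired one at a time,
  indefinitely, and in which only interrupted flow may be rerouted.  We
  determine exactly which sets occur as integer affine sections of the family
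  of survivable capacity and demand vectors.  For fractional flows they are
  the convex sets defined by recursively enumerable systems of linear
  inequalities.  For integral flows they are the sets decidable in
  pseudo-polynomial time.  Three commodities suffice.  Consequently, on
  suitable fixed digraphs, survivability is undecidable for fractional flows
  and EXPTIME-complete for integral flows, and it has no integer linear
  formulation.  For integral flows on any digraph, a finite generating set
  does exist once capacities may be exceeded by a factor $1+\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}

A telecommunications network meets many failures during its life.  Usually a
broken link is repaired before the next one breaks, and for this reason
networks are commonly dimensioned against the failure of a single link.
Whether such a design protects the network for its whole life depends on
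which traffic the operator is allowed to move.

Under \emph{complete rerouting} all traffic may be moved.  The past is then
irrelevant, and a network that withstands each single failure withstands
every succession of them.  \citet{SD94} modeled this case for fractional
flows by metric inequalities.  \citet{EKL06} treated both fractional and
integral flows by Minkowski decomposition of the sets of feasible routings;
see also \citet{EHK07}.  They showed that, for each topology, the survivable
networks are sums of finitely many irreducible ones.  A single integer linear
program, computed once from the topology, therefore solves the design problem
for all demands.

Their paper also describes \emph{global rerouting}, or path restoration with
stub release, but does not extend the theory to it.  Here the flow on the
paths through the failed link is removed and routed anew, and all other flow
stays where it is.  For one failure this model is well studied.  We refer to
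\citet{OW03} for computations, to \citet{NPTZ13} for NP-hardness, and to
\citet{MMO17} for a related model with local detours.  The hardness results
take the graph as part of the input.  On a fixed graph the problem has a fixed
number of variables and is polynomially solvable \citep{Len83}.

A one-failure model gives a lasting guarantee if traffic is switched back to
its nominal paths after each repair.  But switching back moves working
traffic, which is what global rerouting is meant to avoid.  The alternative is
known as \emph{non-revertive} operation \citep{RFC4427}, and under it the past
matters.  Suppose that two unit demands have one private arc each and share a
backup arc of capacity one.  Any single failure can be handled.  After the
first private arc has failed and been repaired, however, its demand still
occupies the backup arc, and a failure of the second private arc is fatal.

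We call a network \emph{perpetually survivable} if, starting from a suitable
routing, non-revertive global rerouting can handle every infinite sequence of
single arc failures (Definition~\ref{def:surv}).  The quantifiers are those of
the wide-sense nonblocking networks of \citet{Ben65}, with failures in place
of calls.  We know of no earlier study of the complexity of this notion.  Sums
of perpetually survivable networks are perpetually survivable, and for any
bounded number of failures there is a finite generating set
(Lemmas~\ref{lem:basic} and~\ref{lem:horizon}).  It is natural to ask whether
the finiteness theory of \citet{EKL06} extends to the whole life of the
network and, if it does not, what takes its place.

\subsection*{Contribution of this paper}

We answer both questions.  Let $G$ be a digraph with prescribed source--sink
pairs.  Let $\Surv_\R(G)$ be the set of real capacity and demand vectors
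$(c,d)$ that are perpetually survivable with fractional flows.  Let
$\Surv_\Z(G)$ be the set of integer vectors that are perpetually survivable
with integral flows.  For $\K\in\{\R,\Z\}$, a set $X\subseteq\K_+^r$ is a
\emph{section} of $\Surv_\K(G)$ if
\[
  X=\{\,x\in\K_+^r:\varphi(x)\in\Surv_\K(G)\,\}
\]
for some affine map $\varphi$ with integer coefficients.

\begin{Theorem}\label{thm:frac}
  For each $r\ge1$ there is a digraph $G_r$ with three commodities such that
  the following are equivalent for $X\subseteq\R_+^r$.
  \begin{enumerate}[\rm(a)]
  \item $X$ is a section of $\Surv_\R(G_r)$.
  \item $X$ is a section of $\Surv_\R(G)$ for some $G$.
  \item $X$ is the set of non-negative solutions of a recursively enumerable
    system of weak linear inequalities with integer coefficients.
  \end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:int}
  The following are equivalent for $X\subseteq\Z_+^r$.
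  \begin{enumerate}[\rm(a)]
  \item $X$ is a section of $\Surv_\Z(G)$ for some $G$ with three commodities.
  \item $X$ is a section of $\Surv_\Z(G)$ for some $G$.
  \item Membership of $x$ in $X$ is decidable in time polynomial in
    $1+\|x\|_1$.
  \end{enumerate}
\end{Theorem}

For instance, there is a line of integral networks whose $x$-th member is
perpetually survivable exactly when $x$ is prime.  There is also a line of
fractional networks on which survivability begins at a non-computable real
number.

\begin{Corollary}\label{cor:hard}
  For each of the following statements there is a fixed digraph $G$ with three
  commodities for which it holds.
  \begin{enumerate}[\rm(i)]
  \item Membership of an integer vector in $\Surv_\R(G)$ is undecidable.
  \item Membership in $\Surv_\Z(G)$ is EXPTIME-complete for binary input.
  \item $\Surv_\Z(G)$ is not a projection of the mixed-integer points of any
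    convex set.
  \end{enumerate}
  In cases {\rm(i)} and {\rm(ii)}, the perpetually survivable integer vectors
  have no rational mixed-integer linear formulation of any size.  In
  particular, they have no finite generating set.
\end{Corollary}

The lower bounds carry over to the capacity expansion problem, whose optimum
under unit costs is zero exactly when the existing network suffices.  On the
positive side, the method of generating sets is recovered at an arbitrarily
small price.

\begin{Theorem}\label{thm:approx}
  For every $G$ and $0<\varepsilon\le1$ there is a finite set
  $\mathcal H\subseteq\Surv_\Z(G)$ with the following property.  For every
  $(c,d)\in\Surv_\Z(G)$, some non-negative integer combination $(c',d)$ of
  $\mathcal H$ satisfies $c'\le(1+\varepsilon)c$.  For fixed $G$, the set
  $\mathcal H$ can be computed in time polynomial in $1/\varepsilon$.
\end{Theorem}

Theorems~\ref{thm:frac} and~\ref{thm:int} are dynamic counterparts of the
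universality theorems of \citet{Ita78} and \citet{DO06}, which represent
\emph{finite} linear systems by flow and transportation problems.
Undecidability is familiar for switched and controlled linear systems
\citep{BT00,FOPSW18}.  There one is free to prescribe the dynamics.  Here one
prescribes only a digraph, every arc of which may fail, including the arcs
that are meant to enforce the encoding.  Moreover, a capacity constraint does
not record which of two flows was placed first, so a direction of time has to
be created.

\subsection*{Outline}

Section~\ref{sec:games} introduces linear games and reduces them to a
symmetric condition on two polytopes.  Sections~\ref{sec:int}
and~\ref{sec:frac} show what linear games can express over $\Z$ and over $\R$.
Section~\ref{sec:net} realizes the condition on two polytopes by a network.
Section~\ref{sec:design} completes the proofs of the results above.

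\section{Linear games}\label{sec:games}

\subsection{Definitions}

Throughout, $\K$ is $\R$ or $\Z$.  We use two auxiliary problems.  In the
first, an opponent keeps naming a linear relation, and we must move to a state
that is so related to the present one.

\begin{Definition}
  A \emph{linear game} consists of a finite set $\Sigma$ of at least two
  \emph{moves} and of integer matrices $M_\omega$, $\omega\in\Sigma$, each with
  $2p$ columns.  \emph{Admissible data} are a number $B\in\K_+$ and vectors
  $f_\omega$ over $\K$ with all entries at least $-B$.  A \emph{state} is a
  vector $u\in\K^p$ with $\|u\|_\infty\le B$.  We write $R_\omega$ for the set
  of pairs of states with $M_\omega(u,u')\le f_\omega$.

  A non-empty set $U$ of states is \emph{viable} if for all $u\in U$ and
  $\omega\in\Sigma$ there is $u'\in U$ with $(u,u')\in R_\omega$.  The game is
  \emph{viable} for the data $(B,f)$ if such a set exists.
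\end{Definition}

The second problem has no direction of time.  It is a form of arc consistency
in the sense of \citet{Mac77}.

\begin{Definition}\label{def:pair}
  Let $\Xi$ be a finite set partitioned into \emph{blocks}
  $\Xi_1,\dots,\Xi_n$.  Let $J$ be the disjoint union of finite sets $J_0$ and
  $J_1$, and let $\alpha_j\in\Z^\Xi$ for $j\in J$.  For $B\in\K_+$, $h\in\K^J$
  and $\beta\in\{0,1\}$ put
  \[
    Q_\beta=\{\,z\in\K^\Xi:\|z\|_\infty\le B,\
      \alpha_j^Tz\le h_j\text{ for }j\in J_\beta\,\}.
  \]
  The pair $(Q_0,Q_1)$ is \emph{consistent} if there are non-empty sets
  $Z_0\subseteq Q_0$ and $Z_1\subseteq Q_1$ that have the same projection onto
  $\K^{\Xi_i}$ for every $i$.
\end{Definition}

\subsection{From games to consistent pairs}

A consistent pair labels an infinite $n$-regular tree, with adjacent labels
agreeing on one block.  We want the relations of a game to hold along the
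edges pointing away from some root, but convex constraints cannot select a
root.  Instead, each vertex receives a budget for violating the relations, and
each edge consumes a full budget from its two ends.  Because the tree
branches, one can walk into a region where the violations ahead are
arbitrarily small.  The budgets play the part of the Ponzi schemes on
non-amenable graphs of \citet{BW92}.

\begin{Lemma}\label{lem:pair}
  For every linear game there are blocks $\Xi_i$, rows $\alpha_j$ and an
  integer linear map $(B,f)\mapsto h$, all depending only on the matrices
  $M_\omega$, with the following property.  For all admissible data, the game
  is viable if and only if $(Q_0,Q_1)$ is consistent.
\end{Lemma}

\begin{proof}
  Take $n=2|\Sigma|\ge4$ blocks.  Assign a move $\omega(i)$ to each block so
  that every move is used twice.  Block $i$ has the variables
  $z_i=(u_i,u_i',\mu_i)\in\K^p\times\K^p\times\K$.  Let $C-1$ be the largest
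  $\ell_1$-norm of a row of the matrices $M_\omega$.  Define $Q_0$ by
  $\|z\|_\infty\le B$ and
  \[
    u_1=\dots=u_n,\qquad \mu\ge0,\qquad \sum_i\mu_i\le B,\qquad
    M_{\omega(i)}(u_i,u_i')\le f_{\omega(i)}+C\mu_i\mathbf 1
    \quad\text{for all }i.
  \]
  We write $u(z)$ for the common value of the $u_i$.  Let
  $\iota(u,u',\mu)=(u',u,B-\mu)$, and let $\iota$ act on $z$ block by block.
  Put $Q_1=\iota(Q_0)$.  Since $0\le\mu_i\le B$ on $Q_0$, both sets have the
  form required in Definition~\ref{def:pair}.

  Suppose that $U$ is viable.  For $u,u'\in U$, call a value of block $i$
  \emph{forward} if it is $(u,u',0)$ with $(u,u')\in R_{\omega(i)}$, and
  \emph{backward} if it is $(u,u',B)$ with $(u',u)\in R_{\omega(i)}$.  Let
  $Z_0$ consist of the vectors with $u_1=\dots=u_n$ whose blocks are all
  forward, except possibly for one backward block.  A backward block satisfies
  its inequalities, because
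  \[
    M_\omega(u,u')\le(C-1)B\mathbf 1\le f_\omega+CB\mathbf 1 .
  \]
  Hence $Z_0\subseteq Q_0$.  By viability, forward values exist, and any
  forward or backward value of one block can be completed by forward blocks.
  So the projection of $Z_0$ onto block $i$ is the set of all its forward and
  backward values.  This set is invariant under $\iota$.  Thus $Z_0$ and
  $Z_1=\iota(Z_0)$ prove consistency.

  Conversely, let $Z_0,Z_1$ prove consistency, and put
  $Z=Z_0\cup\iota(Z_1)\subseteq Q_0$.  For each $z\in Z$ and each block $j$
  there is $\tilde z\in Z$ with $\tilde z_j=\iota(z_j)$.  For $\delta\ge0$ let
  \[
    U_\delta=\Bigl\{\,u(z):z\in Z\text{ and }
      \sum_{j\ne i}\mu_j\le\delta\text{ for some }i\,\Bigr\}.
  \]
  These sets grow with $\delta$.  The vector $\tilde z$ has
  $u(\tilde z)=u_j'$ and $\tilde\mu_j=B-\mu_j$, so its other budgets add up to
  at most $\mu_j$.  Therefore
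  \begin{equation}\label{eq:step}
    u_j'\in U_{\mu_j}\qquad\text{for all }z\in Z\text{ and all }j.
  \end{equation}

  Let $u\in U_\delta$, with witnesses $z$ and $i$.  Some $j\ne i$ has
  $\mu_j\le\delta/2$, so $U_{\delta/2}\ne\emptyset$ by \eqref{eq:step}.  As
  $U_B\ne\emptyset$, all $U_\delta$ with $\delta>0$ are non-empty.  Further,
  every move $\omega$ is assigned to some block $j\ne i$.  Again by
  \eqref{eq:step}, there is thus $u'\in U_\delta$ with
  $M_\omega(u,u')\le f_\omega+C\delta\mathbf 1$.

  The set of states is compact, so
  $U=\bigcap_{\delta>0}\overline{U_\delta}$ is non-empty.  Given $u\in U$ and
  $\omega$, choose points $u^t\in U_{1/t}$ converging to $u$.  Choose successors
  $(u^t)'\in U_{1/t}$ as above.  Any accumulation point $u'$ of the successors
  lies in $U$ and satisfies $(u,u')\in R_\omega$.  So $U$ is viable.
\end{proof}

We say that a linear game \emph{represents} $X\subseteq\K_+^r$ if there are
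data $(B(x),f(x))$, affine in $x$ with integer coefficients and admissible for
all $x\in\K_+^r$, for which the game is viable exactly when $x\in X$.  When we
describe a move below, coordinates of $u'$ that are not mentioned are free.

\section{The integer case: Multihead automata}\label{sec:int}

We use the following theorem \citep{CKS81,Kin88}: every language decidable in
polynomial time is accepted by an alternating two-way finite automaton with a
finite number of heads.  The only non-linear operation of such an automaton is
to test whether a head stands on a marker.  In a game of unbounded length,
this test can be enforced by repeated halving.

\begin{Lemma}\label{lem:intgame}
  If membership in $X\subseteq\Z_+^r$ is decidable in time polynomial in
  $1+\|x\|_1$, then some linear game over $\Z$ represents $X$.
\end{Lemma}

\begin{proof}
  Encode $x$ as a word with markers at the positions
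  $m_i=i+x_1+\dots+x_i$, $0\le i\le r$, and blanks in between.  The outer
  markers are the endmarkers.  Take an automaton as above that accepts exactly
  the words with $x\notin X$.  A configuration consists of a control state $q$
  and a vector $v$ of head positions in $\{0,\dots,m_r\}$.  Initially $v=0$.

  We describe the transitions by sets $\delta(q,s,a)$ of pairs $(q',\Delta)$.
  Here $s$ lists the scanned symbols, $\Delta$ lists the head movements, and
  $a$ ranges over a fixed finite set.  For existential $q$, the set
  $\delta(q,s,a)$ contains just the $a$-th available transition, with
  repetitions as needed.  For universal $q$ it contains all available
  transitions.  It is empty if the automaton halts and accepts.  If the
  automaton halts and rejects, we insert a transition that changes nothing.
  Call a set of configurations \emph{safe} if, for each member and each $a$,
  some transition in $\delta(q,s,a)$ leads to a member.  By the definition of
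  alternating acceptance, $x\in X$ if and only if some safe set contains the
  initial configuration.

  Let $\mathcal L$ be the set of affine forms $\pm(v_j-m_i)$.  A state of the
  game consists of $v$, bits encoding $q$, bit vectors $\Delta_+$ and
  $\Delta_-$, a bit $b_\ell$ for each $\ell\in\mathcal L$, an integer $\eta$
  and a bit $\gamma$.  The state is \emph{truthful} if $b_\ell=1$ holds exactly
  for the forms with $\ell(v)\ge1$.  In that case the bits $b_\ell$ determine
  the scanned symbols $s$.

  Every move requires of both $u$ and $u'$ that the bits lie in $[0,1]$, that
  $0\le v_j\le m_r$, and that $\eta\ge0$.  The moves are as follows.
  \begin{itemize}
  \item \emph{Reset}: $(q',v')$ is the initial configuration.
  \item \emph{Step $a$}, one move for each $a$: the bits of $u$ encode a
    control state $q$ and symbols $s$, and
    \[
      (q',\Delta_+'-\Delta_-')\in\delta(q,s,a),\qquad
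      v'=v+\Delta_+'-\Delta_-'.
    \]
  \item \emph{Audit}, two moves for each $\ell$: the first requires
    $\eta'\ge\ell(v)$ and $\gamma'=b_\ell$; the second requires
    $\eta'\ge1-\ell(v)$ and $\gamma'=1-b_\ell$.
  \item \emph{Halve}: $0\le\eta-2\eta'\le\gamma$ and $\gamma'=\gamma$.
  \end{itemize}
  Any condition on bits is linear, because a forbidden pattern is cut off by
  one inequality.  So the matrices do not depend on $x$, and the right-hand
  sides are affine in $x$.  Put $B=B_0(1+x_1+\dots+x_r)$, with an integer $B_0$
  so large that the data are admissible and $B\ge m_r+1$.

  Let $U$ be viable.  If a state in $U$ has $\gamma=0$, then repeated halving
  shows that $\eta$ is divisible by every power of two.  Hence $\eta=0$.  The
  two audits now show that every state in $U$ is truthful.  By the step moves,
  the configurations occurring in $U$ form a safe set.  By the reset move, this
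  set contains the initial configuration.  So $x\in X$.

  Conversely, take a safe set containing the initial configuration.  Let $U$
  consist of the truthful states that satisfy the common requirements, whose
  configuration lies in this set, and in which $\gamma=0$ implies $\eta=0$.
  Reset and step moves can be answered in $U$ by safety.  For an audit, take
  the least permitted $\eta'\ge0$; by truthfulness it is zero if $\gamma'=0$.
  For halving, take $\eta'=\lfloor\eta/2\rfloor$.  Thus $U$ is viable.
\end{proof}

\section{The fractional case: Diophantine equations}\label{sec:frac}

Over $\R$ no discrete control is available.  We use instead the
Davis--Putnam--Robinson--Matiyasevich theorem in its universal form
\citep{Mat93}.  It states that for each $m$ there is an integer polynomial $P$
such that every recursively enumerable subset of $\Z_+^m$ equals
\[
  \{\,a\in\Z_+^m:P(e,a,w)=0\text{ for some non-negative integer vector }w\,\}
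\]
for some $e\in\Z_+$.  Evaluating polynomials by products of matrices is a
known source of undecidability; see for instance \citet{BHHKP08}.

\begin{Lemma}\label{lem:fracgame}
  For each $r$ there is one linear game over $\R$ that represents every set
  $X$ satisfying condition {\rm(c)} of Theorem~\ref{thm:frac}.
\end{Lemma}

\begin{proof}
  Put $x_0=1$.  Write the inequalities defining $X$ as
  $\sum_{i=0}^r(a_i^+-a_i^-)x_i\ge0$, where $(a^+,a^-)$ runs through a
  recursively enumerable subset of $\Z_+^{2r+2}$.  Take $P$ and $e$ for this
  set.  In the variables $\nu=(a^+,a^-,w)$, say $N$ in number, define
  \[
    \Phi_x(\nu)=\sum_{i=0}^r
      \bigl(a_i^+-a_i^-+a_i^-\,P(e,\nu)^2\bigr)\,x_i .
  \]
  Let $\nu\in\Z_+^N$.  If $P(e,\nu)\ne0$, then every $x_i$ has a non-negative
  coefficient.  If $P(e,\nu)=0$, then $\Phi_x(\nu)\ge0$ is one of the defining
  inequalities, and all of them arise in this way.  So for $x\in\R_+^r$,
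  \begin{equation}\label{eq:phi}
    x\in X\iff\Phi_x(\nu)\ge0\text{ for all }\nu\in\Z_+^N.
  \end{equation}

  The states of the game are coefficient vectors of polynomials in $\nu$ of
  degree at most $2\deg P+1$.  The substitution $\nu_j\mapsto\nu_j+1$ acts on
  these vectors by an integer matrix $T_j$.  Choose a positive integer $\kappa$
  with $\|T_ju\|_\infty\le\kappa\|u\|_\infty$ for all $u$ and $j$.  The moves
  are
  \[
    \text{reset: }u'=\Phi_x,\qquad
    \text{shift $j$: }\kappa u'=T_ju\quad(1\le j\le N),\qquad
    \text{test: }u(0)\ge0 .
  \]
  Their matrices depend only on $r$.  Put $B=B_0(1+x_1+\dots+x_r)$, with an
  integer $B_0$ so large that $\|\Phi_x\|_\infty\le B$ for all $x\ge0$.  The
  data are then admissible.

  The set
  $U_x=\{\,\kappa^{-\|\nu\|_1}\Phi_x(\,\cdot+\nu):\nu\in\Z_+^N\,\}$
  consists of states.  It is the smallest non-empty set closed under the reset
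  and the shifts, so every viable set contains it.  Hence the game is viable
  exactly when all members of $U_x$ pass the test.  By \eqref{eq:phi}, this
  means $x\in X$.
\end{proof}

\section{Global rerouting and consistent pairs}\label{sec:net}

\subsection{Path formulation}

Let $G=(V,A)$ be a digraph with commodities $(s_l,t_l)$, $s_l\ne t_l$, for
$l=1,\dots,k$.  We allow parallel arcs; subdividing them would change nothing.
Let $\Pi_l$ be the set of simple directed paths from $s_l$ to $t_l$, and let
$\Pi$ be the disjoint union of these sets.  The set of \emph{routings} for
$(c,d)\in\K^A\times\K^k$ is
\[
  \F_{c,d}=\Bigl\{\,y\in\K_+^\Pi:
    \sum_{P\in\Pi_l}y_P=d_l\text{ for all }l,\quad
    \sum_{P\ni a}y_P\le c_a\text{ for all }a\,\Bigr\}.
\]
It is empty if $(c,d)$ has a negative entry.

\begin{Definition}\label{def:surv}
  Let $y,y'\in\F_{c,d}$ and $a\in A$.  We call $y'$ a \emph{restoration of $y$
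  at $a$} if $y'_P=0$ for all paths through $a$, and $y'_P\ge y_P$ for all
  other paths.  A set $\I\subseteq\F_{c,d}$ is \emph{invariant} if it contains
  a restoration of each of its members at each arc.  The network $(c,d)$ is
  \emph{perpetually survivable} if it has a non-empty invariant set.
\end{Definition}

A commodity with no flow on $a$ is unchanged by a restoration at $a$, because
its total flow is fixed.

\begin{Lemma}\label{lem:basic}
  The set $\Surv_\K(G)$ is closed under addition, under setting a demand to
  zero, and under replacing $c_a$ by $\min\{c_a,\|d\|_1\}$.
\end{Lemma}

\begin{proof}
  The Minkowski sum of two invariant sets is invariant for the sum of the
  networks.  Deleting a commodity from all members of an invariant set
  preserves invariance.  No arc carries more than $\|d\|_1$ units.
\end{proof}

The rest of this section proves the following theorem.

\begin{Theorem}\label{thm:net}
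  Fix blocks and rows as in Definition~\ref{def:pair}.  There are a digraph $G$
  with three commodities and an integer linear map $(B,h)\mapsto(c,d)$ such
  that, for all $B\in\K_+$ and $h\in\K^J$, the pair $(Q_0,Q_1)$ is consistent
  if and only if $(c,d)\in\Surv_\K(G)$.
\end{Theorem}

\subsection{Construction of the network}

Commodity~1 will store a vector $z$ in one of two banks.  Commodity~2 can be
forced either to check the inequalities of the current bank or to remember one
block of $z$ while commodity~1 changes banks.  Commodity~3 blocks a set of
emergency paths, and it leaves them when an arc of the mechanism fails.

A \emph{literal} is a pair $\lambda=(\xi,\pm)$ with $\xi\in\Xi$.  Its value is
$\lambda(z)=B\pm z_\xi$.  For $j\in J$ let $\ell_j=\|\alpha_j\|_1$.  Form a
list $\lambda_{j1},\dots,\lambda_{j\ell_j}$ in which the literal
$(\xi,\operatorname{sign}\alpha_{j\xi})$ occurs $|\alpha_{j\xi}|$ times.  Then
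\begin{equation}\label{eq:row}
  \alpha_j^Tz\le h_j\iff
  \sum_{\nu=1}^{\ell_j}\lambda_{j\nu}(z)\le h_j+\ell_jB .
\end{equation}
The first two demands and their sum are
\[
  d_1=2B|\Xi|,\qquad d_2=2B|\Xi|+2B\sum_{j\in J}\ell_j,\qquad H=d_1+d_2 .
\]

We start with six terminals $s_l,t_l$ and a collection of pairwise disjoint
arcs, called \emph{elements}, that avoid the terminals.  There are three kinds
of elements.  The \emph{gates} are listed below.  Each has a \emph{width}, and
its capacity is its width plus $H$.
\[
  \begin{array}{l|l|l}
    \text{gate}&\text{indices}&\text{width}\\\hline
    v_{\beta\xi},\ u_\xi&\beta\in\{0,1\},\ \xi\in\Xi&2B\\
    m_\lambda&\lambda\text{ a literal}&2B\\
    g_{j\nu}&j\in J,\ 1\le\nu\le\ell_j&2B\\
    q_j&j\in J&2B\ell_j\\
    o_j&j\in J&h_j+\ell_jB\\
    w_i&0\le i\le n+1&d_2\\
    p_i&1\le i\le n&d_2-2B|\Xi_i|\\
    p_{n+1}&&2B|\Xi|
  \end{array}
\]
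For each gate $g$ there is a \emph{guard arc} $\rho_g$ of capacity $H$.  The
third demand $d_3$ is $H$ times the number of gates.  Finally, there are
\emph{switches} $\sigma_0,\sigma_1,\tau_1,\dots,\tau_{n+1},b$, each of capacity
$\|d\|_1$.

A \emph{link} $e\to e'$ is a pair of parallel arcs, each of capacity
$\|d\|_1$, from the head of $e$ to the tail of $e'$.  A terminal counts as its
own head and tail.  A \emph{route} is a sequence of linked terminals and
elements.  It determines a path up to the choice of an arc in each link.

For a bank $\beta\in\{0,1\}$ and a literal $\lambda$, let $C_{\beta\lambda}$ be
the possibly empty sequence, in any fixed order, of the gates $g_{j\nu}$ with
$j\in J_\beta$ and $\lambda_{j\nu}=\lambda$.  The digraph $G$ has exactly the
links that appear in the following lists.  For commodity~1:
\begin{equation}\label{eq:red}
  s_1\to\sigma_\beta\to v_{\beta\xi}\to C_{\beta\lambda}\to m_\lambda\to t_1
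  \qquad(\beta\in\{0,1\},\ \lambda=(\xi,\pm)),
\end{equation}
where consecutive gates of $C_{\beta\lambda}$ are linked.  For commodity~2:
\begin{align*}
  &s_2\to w_0,\qquad w_{n+1}\to t_2,\\
  &w_{i-1}\to\tau_i\to w_i,\qquad w_{i-1}\to p_i\to w_i&&(1\le i\le n+1),\\
  &w_{i-1}\to u_\xi\to m_{(\xi,\pm)}\to w_i&&(1\le i\le n,\ \xi\in\Xi_i),\\
  &w_n\to q_j\to o_j\to w_{n+1}&&(j\in J),\\
  &q_j\to g_{j\nu}\to w_{n+1}&&(j\in J,\ 1\le\nu\le\ell_j).
\end{align*}
For commodity~3 and the emergency paths, with $g$ ranging over all gates:
\[
  s_3\to\rho_g\to g\to t_3,\qquad s_3\to b\to t_3,\qquad
  s_l\to\rho_g\to b\to t_l\quad(l=1,2).
\]
These lists only specify the digraph.  Each commodity may use all of its paths
in $G$, and each arc of $G$ may fail.

\subsection{Survivability implies consistency}

Call a routing \emph{guarded} if it has no flow on $b$.

\begin{Lemma}\label{lem:guarded}
  A guarded routing has the following properties.
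  \begin{enumerate}[\rm(i)]
  \item Commodities $1$ and $2$ together load each gate by at most its width.
  \item All flow of commodity $2$ passes $w_0,\dots,w_{n+1}$, and all flow of
    commodity $1$ follows the routes \eqref{eq:red}.
  \item A restoration at $\sigma_\beta$ changes only commodity $1$, and a
    restoration at $\tau_i$ changes only commodity $2$.  Both are guarded.
  \end{enumerate}
\end{Lemma}

\begin{proof}
  Commodity~3 leaves $s_3$ through the guard arcs, whose capacities add up to
  $d_3$.  So it saturates each $\rho_g$, and these $H$ units continue to $g$.
  All other flow on $g$ is therefore bounded by the width of $g$.  This proves
  (i).  It also shows that commodities~1 and~2 use no guard arc.

  Thus commodity~2 starts with $w_0$ and ends with $w_{n+1}$.  For $i\le n$, a
  path from $w_{i-1}$ to $t_2$ continues through $\tau_i$, through $p_i$, or
  through gates $u_\xi,m_{(\xi,\pm)}$ with $\xi\in\Xi_i$.  In each case it
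  arrives at $w_i$.  Hence commodity~2 exhausts the width of every $w_i$, and
  commodity~1 uses none of these gates.  Every link by which it could leave the
  routes \eqref{eq:red} after $\sigma_\beta$ leads to some $w_i$ or to $t_3$.
  This proves (ii).

  A path through $\tau_i$ continues to $w_i$.  Apart from commodity~2, that
  gate carries only the flow arriving directly from its guard arc.  So $\tau_i$
  carries only commodity~2.  The switch $\sigma_\beta$ is reachable only from
  $s_1$, so it carries only commodity~1.  This proves the first part of (iii).
  In both cases commodity~3 still avoids $b$ and saturates the guard arcs.  The
  other commodities can reach $b$ only through a guard arc, so the restoration
  is guarded.
\end{proof}

\begin{Lemma}\label{lem:sound}
  If $(c,d)\in\Surv_\K(G)$, then $(Q_0,Q_1)$ is consistent.
\end{Lemma}

\begin{proof}
  Let $\I$ be a non-empty invariant set.  All restorations below are taken in
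  $\I$.  If a guarded routing avoids $\sigma_{1-\beta}$, then commodity~1 puts
  exactly $2B$ units on each $v_{\beta\xi}$.  So there is a unique
  $z\in\K^\Xi$ with $\|z\|_\infty\le B$ such that the route \eqref{eq:red} for
  $\beta$ and $\lambda$ carries $\lambda(z)$ units.  We say that the routing
  \emph{stores $z$ in bank $\beta$}.

  Let $Z_\beta$ be the set of vectors stored in bank $\beta$ by members of
  $\I$.  It is non-empty, as we see by restoring any member first at $b$ and
  then at $\sigma_{1-\beta}$.  Now let $y\in\I$ store $z$ in bank $\beta$.

  Restore $y$ at $\tau_{n+1}$.  Commodity~1 does not move.  Commodity~2 must
  leave $w_n$ through $p_{n+1}$ and the $q_j$, whose widths add up to $d_2$.
  So $2B\ell_j$ units pass $q_j$ and go on to $o_j$ or to some $g_{j\nu}$.  For
  $j\in J_\beta$, commodity~1 occupies $\lambda_{j\nu}(z)$ units of $g_{j\nu}$.
  Hence
  \[
    2B\ell_j\le h_j+\ell_jB+\sum_\nu\bigl(2B-\lambda_{j\nu}(z)\bigr).
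  \]
  By \eqref{eq:row}, $z\in Q_\beta$.

  Next, restore $y$ at $\tau_i$ instead, where $i\le n$.  By the same count,
  commodity~2 sends $2B$ units through each $u_\xi$ with $\xi\in\Xi_i$.  These
  go on to $m_{(\xi,+)}$ and $m_{(\xi,-)}$, where commodity~1 leaves room for
  $B-z_\xi$ and $B+z_\xi$ units.  So the room is filled exactly.  Restore the
  resulting routing at $\sigma_\beta$.  Now commodity~2 does not move, and some
  $z'$ is stored in bank $1-\beta$.  The widths of the same two gates give
  $B\pm z'_\xi\le B\pm z_\xi$, so $z'$ agrees with $z$ on $\Xi_i$.  This holds
  for both values of $\beta$.  Therefore $Z_0$ and $Z_1$ have the same
  projection onto each block.
\end{proof}

\subsection{Consistency implies survivability}

\begin{Lemma}\label{lem:complete}
  If $(Q_0,Q_1)$ is consistent, then $(c,d)\in\Surv_\K(G)$.
\end{Lemma}

\begin{proof}
  Let $Z_0,Z_1$ prove consistency.  A \emph{setting} is a tuple
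  $(\beta,i,z^0,z^1)$ with $\beta\in\{0,1\}$, $1\le i\le n+1$, $z^0\in Z_0$ and
  $z^1\in Z_1$, where $z^0$ and $z^1$ agree on $\Xi_i$ if $i\le n$.  A setting
  determines a \emph{plan}, which distributes the demands $d_1$ and $d_2$ over
  routes.

  Commodity~1 sends $\lambda(z^\beta)$ units along the route \eqref{eq:red} for
  $\beta$ and $\lambda$.  Commodity~2 uses $\tau_{i'}$ for every $i'\ne i$.
  Between $w_{i-1}$ and $w_i$ it fills the width of $p_i$ and sends the rest as
  follows.
  \begin{itemize}
  \item If $i\le n$, it sends $2B-\lambda(z^0)$ units through $u_\xi$ and
    $m_\lambda$, for each $\lambda=(\xi,\pm)$ with $\xi\in\Xi_i$.
  \item If $i=n+1$, then for $\beta'\in\{0,1\}$ and $j\in J_{\beta'}$ it sends
    $2B-\lambda_{j\nu}(z^{\beta'})$ units through $q_j$ and $g_{j\nu}$, and
    $\sum_\nu\lambda_{j\nu}(z^{\beta'})$ units through $q_j$ and $o_j$.
  \end{itemize}
  The plan respects all widths.  For $m_\lambda$ this follows from the
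  agreement on $\Xi_i$, and for $o_j$ it follows from \eqref{eq:row}.  For the
  other gates it is immediate.  The plan of commodity~1 depends only on
  $(\beta,z^\beta)$, and the plan of commodity~2 does not depend on $\beta$.

  Let $\I$ consist of all vectors in $\K_+^\Pi$ that arise in the following way
  from a setting and a set $O$ of gates.
  \begin{itemize}
  \item Commodity~3 sends $H$ units along $s_3\to\rho_g\to g\to t_3$ for each
    gate $g\notin O$.  It sends the rest along $s_3\to b\to t_3$.
  \item Commodity $l\in\{1,2\}$ sends at most the planned amount along each
    route of its plan.  The rest of its demand is \emph{parked} on routes
    $s_l\to\rho_g\to b\to t_l$ with $g\in O$.
  \item The flow of a route is divided arbitrarily among its paths.
  \end{itemize}
  A gate then carries at most its width plus $H$.  A guard arc carries either
  $H$ units of commodity~3 or at most $d_1+d_2=H$ parked units.  So $\I$ is a
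  non-empty set of routings.  We give a restoration in $\I$ for each kind of
  failure.
  \begin{enumerate}[\rm(1)]
  \item \emph{An arc of a link.}  Replace it by its twin in all interrupted
    paths.
  \item \emph{A gate $g$.}  Add $g$ to $O$, which moves any interrupted flow of
    commodity~3 to $b$.  Park the other interrupted flow on $\rho_g$.
  \item \emph{A guard arc $\rho_g$.}  If $g\notin O$, add $g$ to $O$.
    Otherwise return the flow parked on $\rho_g$ to the planned routes.  There
    is room for it, since the planned amounts add up to the demands.
  \item \emph{The switch $b$.}  All parked flow is interrupted, and so is the
    flow of commodity~3 on $b$.  Return the former to the planned routes, and
    place the latter according to $O=\emptyset$.
  \item \emph{The switch $\sigma_{1-\beta}$ or $\tau_i$.}  No flow is
    interrupted.
  \item \emph{The switch $\sigma_\beta$.}  Exactly the unparked flow of
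    commodity~1 is interrupted.  Replace $\beta$ by $1-\beta$ and place this
    flow within the new plan.  The plan of commodity~2 is unchanged.
  \item \emph{A switch $\tau_{i'}$ with $i'\ne i$.}  Exactly the unparked flow
    of commodity~2 is interrupted.  Replace $i$ by $i'$.  If $i'\le n$, also
    replace $z^{1-\beta}$ by a member of $Z_{1-\beta}$ that agrees with
    $z^\beta$ on $\Xi_{i'}$; it exists by consistency.  Place the interrupted
    flow within the new plan.  The plan of commodity~1 is unchanged.
  \end{enumerate}
  In each case only interrupted flow moves, and the new routing avoids the
  failed arc.  For $\K=\Z$ all amounts can be chosen integral.  So $\I$ is
  invariant.
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} together prove
Theorem~\ref{thm:net}.

\section{Design of perpetually survivable networks}\label{sec:design}

\subsection{Finitely many failures}

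Put $\F^0_{c,d}=\F_{c,d}$.  Let $\F^{T+1}_{c,d}$ be the set of routings that
have, at every arc, a restoration in $\F^T_{c,d}$.  These sets decrease with
$T$.  The networks that survive $T$ successive failures form the set
$\Surv^T_\K(G)=\{\,(c,d):\F^T_{c,d}\ne\emptyset\,\}$.

\begin{Lemma}\label{lem:horizon}
  Let $G$ be fixed.
  \begin{enumerate}[\rm(i)]
  \item $\Surv^T_\R(G)$ is a rational polyhedral cone whose inequalities are
    computable from $T$, and $\Surv^T_\Z(G)$ is a finitely generated monoid.
  \item $\Surv_\K(G)=\bigcap_T\Surv^T_\K(G)$.
  \item Membership in $\Surv_\Z(G)$ is decidable in time polynomial in
    $\|d\|_1$ and the encoding length of $c$.
  \end{enumerate}
\end{Lemma}

\begin{proof}
  Introduce one vector of path variables for each sequence of at most $T$ arcs.
  The routing and restoration conditions form a homogeneous linear system in
  these variables and $(c,d)$.  The set $\Surv^T_\K(G)$ is a projection of its
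  solutions over $\K$.  Fourier--Motzkin elimination and Gordan's lemma give
  (i).

  The same description shows that each $\F^T_{c,d}$ is compact.  By induction,
  every invariant set lies in $\bigcap_T\F^T_{c,d}$.  This intersection is
  itself invariant: for a member $y$ and an arc $a$, the restorations of $y$ at
  $a$ in $\F^T_{c,d}$ form a decreasing sequence of non-empty compact sets.
  The intersection is non-empty exactly when all $\F^T_{c,d}$ are.  This proves
  (ii).

  There are at most $(1+\|d\|_1)^{|\Pi|}$ integral routings.  List them, and
  keep deleting any routing that has no restoration in the list at some arc.
  What remains is the largest invariant set.  This proves (iii).
\end{proof}

\subsection{Universality and its consequences}

\begin{proof}[Proof of Theorems~\ref{thm:frac} and~\ref{thm:int}]
  In both theorems, (a) trivially implies (b).

  Assume (b), with the affine map $\varphi$.  For fractional flows, enumerate
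  the inequalities of all cones $\Surv^T_\R(G)$ and substitute $\varphi(x)$.  By
  Lemma~\ref{lem:horizon}\,(i) and (ii), this gives (c).  For integral flows,
  (c) follows from Lemma~\ref{lem:horizon}\,(iii).

  Assume (c).  By Lemma~\ref{lem:fracgame} or Lemma~\ref{lem:intgame}, a linear
  game represents $X$.  Lemma~\ref{lem:pair} and Theorem~\ref{thm:net} turn it
  into a digraph with three commodities.  The composition
  $x\mapsto(B,f)\mapsto(B,h)\mapsto(c,d)$ is the required affine map.  The
  digraph depends only on the matrices of the game.  In the fractional case
  these depend only on $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
  (i) Let $E\subseteq\Z_+$ be recursively enumerable and undecidable.  Apply
  Theorem~\ref{thm:frac} to
  \[
    X=\{\,x\in\R_+^2:x_2-2ex_1+e^2\ge1\text{ for all }e\in E\,\}.
  \]
  At $x=(m,m^2)$ the left-hand side is $(m-e)^2$.  So for $m\in\Z_+$, the
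  integer vector $\varphi(m,m^2)$ is perpetually survivable if and only if
  $m\notin E$.

  (ii) The problem is in EXPTIME by Lemma~\ref{lem:horizon}\,(iii).  By
  padding, there is an EXPTIME-complete language $L\subseteq\{0,1\}^*$
  decidable in time $2^{O(n)}$.  Let $X$ be the set of integers with binary
  expansion $1w$, $w\in L$.  Membership of $x$ in $X$ is decidable in time
  polynomial in $x$.  The map $\varphi$ from Theorem~\ref{thm:int} is then a
  polynomial-time reduction.

  (iii) We follow the midpoint argument of \citet{LVZ17}.  Apply
  Theorem~\ref{thm:int} to $X=\{(m,m^2):m\in\Z_+\}$.  Given a convex
  formulation, lift $\varphi(x)$ to a mixed-integer point for each $x\in X$.
  There are two distinct $x,x'\in X$ that are congruent modulo~2 and whose
  lifts have congruent integer coordinates modulo~2.  The midpoint of the lifts
  is feasible.  So $(x+x')/2\in X$, which is false.

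  Finally, a rational mixed-integer linear formulation for a fixed digraph has
  a fixed number of variables.  By \citet{Len83}, it gives a polynomial-time
  membership test.  This contradicts (i), and by the time hierarchy theorem it
  contradicts (ii).  A finite generating set would give such a formulation.
\end{proof}

\subsection{Approximate generating sets}

In this subsection $\K=\Z$ and $\pi=|\Pi|$.  Fix $(c,d)\in\Surv_\Z(G)$ and a
non-empty invariant set $\I$.

Let $d_l>0$.  For each arc $a$, a restoration at $a$ puts at least $d_l/\pi$
units on some path in $\Pi_l$ that avoids $a$.  So the arcs of capacity at
least $d_l/\pi$ connect $s_l$ to $t_l$ even after any one arc is deleted.  By
Menger's theorem they contain two arc-disjoint paths in $\Pi_l$, which we call
the \emph{reserve paths}.  Let $\chi^l$ be the incidence vector of their union.
Then
\begin{equation}\label{eq:reserve}
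  d_l\,\chi^l\le\pi c .
\end{equation}
The network $(\chi^l,e_l)$, where $e_l$ is the $l$-th unit vector, is
perpetually survivable: its one unit of flow alternates between the reserve
paths.

The next lemma shows that rounding errors need not accumulate over time.

\begin{Lemma}\label{lem:round}
  Let $L$ be a set of commodities with positive demand, and let $t\ge1$ be an
  integer.  Put $\bar d_l=\lfloor d_l/t\rfloor$ for $l\in L$, and $\bar d_l=0$
  otherwise.  Put $\bar c=\lfloor c/t\rfloor+\pi\sum_{l\in L}\chi^l$.  Then
  $(\bar c,\bar d)\in\Surv_\Z(G)$.
\end{Lemma}

\begin{proof}
  We discard the commodities outside $L$.  For $y\in\I$, let $\hat y$ be
  $\lfloor y/t\rfloor$ with $\pi$ units added on every reserve path.  The load
  of $\hat y$ is at most $\bar c$.  Let $\bar\I$ be the set of non-negative
  integer vectors $z$ that meet the demands $\bar d$ exactly and satisfy
  $z\le\hat y$ for some $y\in\I$.

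  Suppose that $y'\in\I$ avoids the arc $a$.  Rounding loses at most $\pi$
  units per commodity, and at least one reserve path of each commodity avoids
  $a$.  So
  \begin{equation}\label{eq:room}
    \sum_{P\in\Pi_l,\ a\notin P}\hat y'_P\ge d_l/t\ge\bar d_l
    \qquad\text{for all }l\in L.
  \end{equation}
  In particular, $\bar\I$ is non-empty.  Now let $z\le\hat y$ belong to
  $\bar\I$, and let $y'\in\I$ be a restoration of $y$ at $a$.  On the paths
  avoiding $a$ we have $z_P\le\hat y_P\le\hat y'_P$.  By \eqref{eq:room}, the
  interrupted units of $z$ fit on these paths without exceeding $\hat y'$.  So
  $\bar\I$ is invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
  Put $q=\lceil k(\pi^2+\pi+2)/\varepsilon\rceil$ and $N=2kq^{2k-1}$.  Let
  $\mathcal H$ consist of the networks in $\Surv_\Z(G)$ whose total demand and
  capacities are all at most $N$.  There are at most $(N+1)^{|A|+k}$
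  candidates, and Lemma~\ref{lem:horizon}\,(iii) tests each of them.  This
  gives the running time.

  Let $(c,d)\in\Surv_\Z(G)$.  Sort its positive demands in decreasing order.
  Cut the list into groups wherever the ratio of consecutive demands exceeds
  $q^2$.  For a group $L$, let $D_L$ be its total demand and $\mu_L$ its
  smallest demand, and put $t_L=\max\{1,\lfloor\mu_L/q\rfloor\}$.  Then
  \[
    \mu_L\le2qt_L,\qquad D_L\le kq^{2k-2}\mu_L\le Nt_L .
  \]

  We serve each group separately.  If $t_L=1$, restrict $(c,d)$ to $L$ and
  truncate the capacities at $D_L$.  By Lemma~\ref{lem:basic}, the result lies
  in $\mathcal H$.  If $t_L>1$, apply Lemma~\ref{lem:round} with $t=t_L$ and
  truncate the capacities at $\|\bar d\|_1$.  This again gives a member of
  $\mathcal H$.  Take $t_L$ copies of it, and add $d_l-t_L\bar d_l<t_L$ copies
  of $(\chi^l,e_l)$ for each $l\in L$.

  In both cases the demands of $L$ are met exactly.  The capacity used on an
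  arc $a$ is at most
  \begin{equation}\label{eq:use}
    \min\bigl\{t_L\lfloor c_a/t_L\rfloor,\,D_L\bigr\}
    +(\pi+1)\,t_L\sum_{l\in L}\chi^l_a ,
  \end{equation}
  where the second term is omitted if $t_L=1$.  If $t_L>1$, then
  $t_L\le d_l/q$ for all $l\in L$.  By \eqref{eq:reserve}, the second terms of
  all groups therefore add up to at most $k\pi(\pi+1)c_a/q$.

  The first term of \eqref{eq:use} vanishes unless $t_L\le c_a$.  Let $L$ be
  the earliest group with $t_L\le c_a$, if there is one.  Its first term is at
  most $c_a$.  The first terms of all later groups are bounded by their total
  demand, which is at most
  \[
    k\mu_L/q^2\le2kt_L/q\le2kc_a/q .
  \]
  Altogether the capacity $c'_a$ satisfies
  $c'_a\le\bigl(1+k(\pi^2+\pi+2)/q\bigr)c_a\le(1+\varepsilon)c_a$.
\end{proof}

Write $\mathcal H=\{(c^j,d^j)\}_j$.  For every demand vector $d$ and every cost
vector $W\in\R_+^A$, consider the integer linear program
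\[
  \min\Bigl\{\,\sum_j(W^Tc^j)\lambda_j:
    \sum_j\lambda_jd^j=d,\ \lambda_j\in\Z_+\,\Bigr\}.
\]
By Lemma~\ref{lem:basic}, each of its solutions is a perpetually survivable
design.  By Theorem~\ref{thm:approx}, it is feasible whenever such a design
exists, and its optimum is within a factor $1+\varepsilon$ of the least
possible cost.  Its constraint matrix depends only on the topology and on
$\varepsilon$.

Theorem~\ref{thm:approx} fails for $\varepsilon=0$.  Otherwise $\mathcal H$,
together with the networks having one unit of capacity and no demand, would
generate $\Surv_\Z(G)$, contrary to Corollary~\ref{cor:hard}.

\section*{Conclusions}

Under non-revertive global rerouting, finite generating sets exist for every
bounded number of failures and, for integral flows, for every positive
tolerance.  With neither restriction, the sections of the survivable sets are
as complicated as the elementary bounds of Lemma~\ref{lem:horizon} permit.

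Our construction uses three commodities and a directed graph that contains
cycles.  We do not know what happens for one or two commodities, for acyclic
digraphs, or for undirected networks.  Our lower bounds concern testing and
expanding a given installation.  The exact complexity of minimizing cost when
no capacity is installed beforehand also remains open.

\end{document}
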